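# MINLIP beyond the Ordering of the Outputs: Exact Recovery and Cubic Rates for Monotone Wiener Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Among the FIR models which reproduce the ordering of the outputs of a monotone Wiener system, MINLIP selects the one that needs the smallest Lipschitz constant. This paper asks what that selection gains over the ordering alone, which cannot give a rate faster than $T^{-2}$ from $T$ samples. For a system of order $d$ with Gaussian white input and noiseless output, the error is shown to be controlled by a single chord of the nonlinearity, of width about $d/T$. Consequently, MINLIP recovers the linear part exactly from $O(d\log^2 d)$ samples when the nonlinearity is continuous and piecewise linear. When the nonlinearity is smooth at a steepest point, the error is at most $d^2/T^3$, up to logarithms. A limit law shows that the exponent 3 is exact. A lower bound shows that MINLIP is minimax optimal, up to logarithms and without tuning, for every order of flatness greater than one at the steepest point.

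## 1. INTRODUCTION

A Wiener system passes its input through a linear filter and then through a static function. Methods for recovering the filter include (i) correlation and smoothing techniques [4, 6], (ii) fitting of a parametrized nonlinearity [15, 16], (iii) methods based on monotonicity alone [2, 17], and (iv) the MINLIP estimator of Pelckmans [11], which originates in ranking and survival analysis [14]. MINLIP adds complexity control to (iii) and requires only a convex quadratic program.

Published guarantees say little about what this addition achieves. Pelckmans [11] proposed that the accuracy depends on the shape of the nonlinearity near its steepest point, and stated an almost consistency bound (see Subsection 2.2). Dai, Pelckmans and Bai [5] established identifiability and convergence under an input condition which Gaussian white noise satisfies. With independent regressors the model is known as the monotone single index model. There the rate $T^{-1/2}$ is available with noise [3], and $T^{-1}$ without noise [7]. For reconstructing a vector from the ordering of its linear measurements, simulations in [10] show the rate $T^{-2}$, the best an ordering permits. We know of no published analysis of MINLIP which passes this barrier.

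This leads to the question studied here. *Is minimizing the Lipschitz constant merely a convenient way to pick a model that orders the data correctly, or does it pick a much better one?*

The answer has three parts, given in Section 2. Theorem 1 bounds the error for every impulse response, from a single trajectory whose length need only be nearly linear in $d$. It yields exact recovery and the cubic rate. Theorem 2 gives the limiting distribution of the error. Theorem 3 shows that no estimator improves on Theorem 1 by more than logarithms over the corresponding classes of nonlinearities. Section 3 allows small perturbations of the data, Section 4 works out examples, and Section 5 lists what remains open.

## 2. Accuracy of MINLIP for Noiseless Data

### 2.1 The Model Class

**Definition 1 (Monotone FIR Wiener System).** Let $d\ge2$, let $\{u_t\}$ be independent $N(0,1)$ variables, and put $\mathbf u_t=(u_{t-1},\dots,u_{t-d})^\top$. The system $(f_0,a_0)$ has outputs
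$$y_t=f_0(a_0^\top\mathbf u_t),\qquad t=1,\dots,T.$$
Here $\|a_0\|=1$, and $f_0$ is nondecreasing with smallest Lipschitz constant $L\in(0,\infty)$.

Norms are Euclidean for vectors and spectral for matrices, and $\varphi$ is the standard normal density. The letters $c,C$ denote positive constants which may change between occurrences. We write
$$z_t=a_0^\top\mathbf u_t,\qquad \Pi=I_d-a_0a_0^\top,\qquad w_t=\Pi\mathbf u_t,\qquad D(z)=z-f_0(z)/L .$$
For each $t$, the vector $w_t\sim N(0,\Pi)$ is independent of $z_t$. The function $D$ is nondecreasing.

**Definition 2 (Chord Defect).** The defect of $f_0$ on an interval $I=[z,z']$ is
$$\omega(I)=1-\frac{f_0(z')-f_0(z)}{L|I|}=\frac{D(z')-D(z)}{|I|}.$$

If $f_0$ is $(L,g)$-Lipschitz around $z_*$ in the sense of [11], then $\omega([z_*,z_*+h])\le1-g(h)$.

### 2.2 The Estimator and the Ordering Barrier

**Definition 3 (MINLIP [11]).** The estimate is $\hat a_T=a_T/\|a_T\|$, where
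$$a_T=\arg\min_a\|a\|^2\quad\text{s.t.}\quad y_t-y_s\le a^\top(\mathbf u_t-\mathbf u_s)\ \text{ whenever }y_t>y_s. \tag{1}$$
If $a_T=0$, then $\hat a_T$ is any unit vector.

The vector $La_0$ is feasible, so $\|a_T\|\le L$. Rescaling the outputs leaves $\hat a_T$ unchanged, so we take $L=1$ when analyzing (1).

The usual counting bound of quantization theory gives a benchmark. Fix $d$, an input, and a strictly increasing $f_0$. The hyperplanes $(\mathbf u_t-\mathbf u_s)^\perp$ cut the unit sphere into $O(T^{2(d-1)})$ cells, and the ranks of the outputs are constant on each cell. An estimator which sees only the inputs and these ranks is therefore within distance $r$ of $a_0$ for at most a fraction $O((T^2r)^{d-1})$ of all $a_0$. In this sense it cannot beat $T^{-2}$.

We do not use Theorem 1 of the preprint [11], which needs a stronger hypothesis than the one stated there. Take $f_0(z)=z$, $a_0=(1,0)^\top$ and the inputs $0,2,3,4$. The regressors $(2,0),(3,2),(4,3)$ are locally persistently exciting in the sense of [11], and $g\equiv1$, so that theorem asserts exact recovery. However, (1) has the constraints $a_1+2a_2\ge1$ and $a_1+a_2\ge1$, and its solution is $(1/2,1/2)^\top$.

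### 2.3 Excitation on Slices

The following condition takes the place of local persistency of excitation. As in sliced inverse regression [9], it concerns averages over thin slices of the data. The slices occur only in the analysis.

**Definition 4 (Exciting on Slices).** Let $J_j^-,J_j^0,J_j^+$, $j=1,\dots,m$, be $3m$ disjoint intervals, called slices. The data are *exciting* on them if each slice $J$ has a nonempty set $\mathcal T_J\subseteq\{t:z_t\in J\}$ such that, for all $b\perp a_0$ and $v_t=b^\top w_t$,
$$\frac1m\sum_{j=1}^m\langle v^2\rangle_{J_j^0}\ge\frac{\|b\|^2}{16},\qquad \frac1m\sum_{J}\langle v\rangle_J^2\le\frac{\|b\|^2}{64}. \tag{2}$$
Here $\langle\cdot\rangle_J$ is the average over $\mathcal T_J$, and the second sum runs over all slices.

Thus every wrong direction produces a signal which fluctuates within the slices and has small slice averages. The difficulty in verifying (2) is that the regressors overlap, while the selected times depend on the same inputs. We first bound how often $z_t$ returns to a slice.

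**Lemma 1 (Returns).** For $s\ne t$, the conditional density of $z_s$ given $z_t$ is at most $\max(1,d/|s-t|)$.

**Proof:** Let $k=|s-t|$. For $k\ge d$ the two variables are independent. Otherwise, regard $a_0$ as an element of $\ell_2(\mathbb Z)$. Let $V$ be plus or minus the shift by $k$ places, with the sign chosen so that $r=\langle a_0,Va_0\rangle\ge0$. Then $r$ is the absolute correlation of $z_s$ and $z_t$.

For $M=\lceil d/k\rceil$ we have $V^Ma_0\perp a_0$, so
$$\sqrt2=\|a_0-V^Ma_0\|\le M\|a_0-Va_0\|=M\sqrt{2(1-r)}.$$
The conditional variance $1-r^2$ is thus at least $M^{-2}$, and the density is at most $M/\sqrt{2\pi}\le d/k$. ∎

We use three inequalities for sums of independent random matrices [12, Theorems 1.5, 1.1 and 1.6]. For $d_1\times d_2$ matrices $Z_i$, put $s=\max(\|\sum\mathbb EZ_iZ_i^\top\|,\|\sum\mathbb EZ_i^\top Z_i\|)$.

- **(M1)** If the $Z_i$ are fixed matrices times standard normal variables, then $\mathbb P(\|\sum Z_i\|\ge x)\le(d_1+d_2)e^{-x^2/(2s)}$.
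- **(M2)** If the $Z_i$ are positive semidefinite, $\|Z_i\|\le r$, and $\lambda=\lambda_{\min}(\sum\mathbb EZ_i)$, then $\mathbb P(\lambda_{\min}(\sum Z_i)\le\lambda/2)\le d_1e^{-\lambda/(8r)}$.
- **(M3)** If $\mathbb EZ_i=0$ and $\|Z_i\|\le r$, then $\mathbb P(\|\sum Z_i\|\ge x)\le(d_1+d_2)\exp\big(-\frac{x^2/2}{s+rx/3}\big)$.

**Lemma 2 (Gaussian Inputs Are Exciting).** For each $R\ge1$ there is a constant $K\ge8$ with the following property. Let $\delta\in(0,1/2)$ and put
$$\Lambda=\log(d/\delta),\qquad \varepsilon=10^{-5},\qquad m=\lceil20R^2d\log(ed)/\varepsilon\rceil,\qquad \beta=K\Lambda/T .$$
Fix $3m$ slices of length $\beta$ inside a subinterval of $[-R,R]$ of length at most $1/(2R)$. Then the data are exciting on them with probability at least $1-\delta$.

**Proof:** The hypothesis gives $3m\beta\le1/2$. Hence $T\ge2d$ and $\beta d\log(ed)\le\varepsilon/2$.

*Selection of the samples.* Consider the blocks of times $\{2(i-1)d+1,\dots,(2i-1)d\}$, for $1\le i\le N=\lfloor T/(2d)\rfloor$. They involve disjoint sets of inputs, and $Nd\ge T/4$. Let $U_i$ be the $d\times d$ Toeplitz matrix whose rows are the regressors of block $i$. A time $t$ of block $i$ is put in $\mathcal T_J$ if it is the first time in that block with $z_t\in J$, and if $\|U_i\|^2\le m$. Let $\chi_{tJ}$ be the indicator of this event.

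By (M1) with $s=d$, we have $\mathbb E\|U_i\|^2\le4d\log(ed)$. For $t$ in block $i$, write $U_i=U_i'+z_tA$ with $U_i'$ independent of $z_t$. The fixed Toeplitz matrix $A$ has norm at most $\|a_0\|_1\le\sqrt d$, and $\mathbb E\|U_i'\|^2\le\mathbb E\|U_i\|^2$ by Jensen's inequality. Therefore
$$\mathbb E\big[\|U_i\|^2\mid z_t\big]\le10R^2d\log(ed)\qquad\text{for }|z_t|\le R.$$
Given $z_t\in J$, the norm condition thus fails with probability at most $\varepsilon/2$. By Lemma 1, an earlier visit to $J$ within the block has probability at most $\beta d\log(ed)\le\varepsilon/2$.

Let $p_J=\mathbb P(z_t\in J)$, and let $b\perp a_0$ be a unit vector. Given $z_t\in J$, the variable $v_t=b^\top w_t$ is standard normal. Applying the Cauchy–Schwarz inequality on the event that $t$ is rejected gives
$$\mathbb E\chi_{tJ}\ge(1-\varepsilon)p_J,\qquad |\mathbb E\chi_{tJ}v_t|\le\sqrt\varepsilon\,p_J,\qquad (1-\sqrt{3\varepsilon})p_J\le\mathbb E\chi_{tJ}v_t^2\le p_J. \tag{3}$$
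Put $\mu=Nd\min_Jp_J$. The density $\varphi$ varies by a factor less than two over the slices. Thus $\mu\le Ndp_J\le2\mu$, and also $\mu\ge K\Lambda\varphi(R)/4$.

*Counts.* Each $|\mathcal T_J|$ is a sum of independent Bernoulli variables, with mean in $[\mu/2,2\mu]$. By the scalar Chernoff bound, all counts lie in $[\mu/4,4\mu]$ except with probability $6me^{-c\mu}$.

*Second moments.* The matrix $G=\sum_{j,t}\chi_{tJ_j^0}w_tw_t^\top$ is a sum over blocks of independent positive semidefinite matrices of norm at most $m$. By (3), its expectation is at least $m\mu/2$ on $a_0^\perp$. By (M2), $G$ is at least $m\mu/4$ on $a_0^\perp$, except with probability $de^{-\mu/16}$. Dividing by $4m\mu$ gives the first inequality in (2).

*Averages.* Let $S$ be the $3m\times d$ matrix with rows $\sum_t\chi_{tJ}w_t^\top$, and let $S_i$ be the contribution of block $i$. By (3),
$$\|\mathbb ES\|\le2\mu\sqrt{3\varepsilon m},\qquad \Big\|\sum_i\mathbb ES_i^\top S_i\Big\|\le6m\mu .$$
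The nonzero rows of $S_i$ are distinct rows of $U_i\Pi$, so $\|S_i\|^2\le m$. Moreover $S_iS_i^\top\preceq mE_i$, where $E_i$ is the diagonal indicator of those rows. Hence $\|\sum_i\mathbb ES_iS_i^\top\|\le2m\mu$.

Centering can only decrease these two variance matrices. Applying (M3) with $r=2\sqrt m$ and $x=\mu\sqrt{\varepsilon m}$ gives $\|S\|\le5\mu\sqrt{\varepsilon m}$, except with probability $4me^{-\varepsilon\mu/14}$. Then
$$\frac1m\sum_J\langle v\rangle_J^2\le\frac{16\|Sb\|^2}{m\mu^2}\le400\varepsilon\|b\|^2\le\frac{\|b\|^2}{64}.$$
Since $\log m\le C(R)\Lambda$, the three failure probabilities sum to at most $\delta$ when $K$ is large enough. ∎

### 2.4 The Error Is Controlled by One Chord

**Theorem 1 (Chord Bound).** For each $R\ge1$ there is a constant $C$, depending only on $R$, with the following property. Let $\delta\in(0,1/2)$, and let $I\subseteq[-R,R]$ be a fixed interval with
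$$|I|\ge\frac{C\,d\log(ed)\log(d/\delta)}{T},\qquad \omega(I)\le\frac1{40}.$$
Then, with probability at least $1-\delta$,
$$\|\hat a_T-a_0\|\le\frac{C\log(d/\delta)}{T}\,\omega(I). \tag{4}$$

In particular, $\omega(I)=0$ gives exact recovery. The estimator knows neither $I$ nor $L$, so one may apply (4) to the most favorable interval. No condition is placed on the spectrum of $a_0$. Outside $I$, the function $f_0$ may have kinks or flat parts.

**Proof:** Take $m,\beta$ from Lemma 2, and put $h=10m\beta$ and $\omega=\omega(I)$. Choose $C$ so that $|I|\ge4R^2h$. Since $|I|\le2R$, this gives $h\le1/(2R)$.

The interval $I$ contains at least $|I|/(2h)$ nonoverlapping intervals of length $h$. On one of them $D$ increases by at most $2h\omega$. Divide that interval into $2m$ half-open cells of length $5\beta$. On at least $m$ of these cells, $D$ increases by at most
$$\eta=20\beta\omega\le\beta/2 .$$
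Divide each of $m$ such cells into five equal parts, and let $J_j^-,J_j^0,J_j^+$ be the first, third and fifth parts. By Lemma 2 we may assume (2). The rest of the argument is deterministic.

Write $a_T=\lambda a_0+b$ with $b\perp a_0$, and put $v_t=b^\top w_t$. Minimality gives $\lambda\le\|a_T\|\le1$. This is the only use of the objective in (1).

Suppose $z_s<z_t$ lie in different slices of one cell. Then $y_t-y_s\ge z_t-z_s-\eta>0$. The pair therefore appears in (1), and
$$0\le(1-\lambda)(z_t-z_s)\le\eta+v_t-v_s. \tag{5}$$
Averaging over the two outer slices shows that, for $t\in\mathcal T_{J_j^0}$,
$$\langle v\rangle_{J_j^-}-\eta\le v_t\le\langle v\rangle_{J_j^+}+\eta .$$
Hence $\langle v^2\rangle_{J_j^0}\le2\eta^2+2\langle v\rangle_{J_j^-}^2+2\langle v\rangle_{J_j^+}^2$. Averaging over $j$ and using (2) gives $\|b\|^2/16\le2\eta^2+\|b\|^2/32$. Thus $\|b\|\le8\eta$.

By (2) again, some $j$ has $\langle v\rangle_{J_j^-}^2+\langle v\rangle_{J_j^+}^2\le\eta^2$. Averaging (5) over these two slices gives $3\beta(1-\lambda)\le3\eta$. So $\lambda\ge1-\eta/\beta\ge1/2$, and
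$$\|\hat a_T-a_0\|\le\|b\|/\lambda\le16\eta=320\beta\omega .$$
This is (4). ∎

### 2.5 The Limiting Distribution

Fix $p>1$ and put $\rho(z)=\min(1,|z|^p)$. For any interval $J$ and either of its endpoints $z$,
$$\int_{\text{middle half of }J}\rho\ \ge\ \tfrac18\,4^{-p}\,|J|\,\rho(z). \tag{6}$$
To see this, take $z$ to be the endpoint of larger modulus. The points of $J$ at distance between $|J|/4$ and $3|J|/8$ from $z$ then have modulus at least $|z|/4$.

**Definition 5 (Steepest Point of Order $p$).** A function $f_0\in C^1$ has a steepest point of order $p$ at $z_*$, with coefficient $\kappa>0$, if
$$f_0'(z_*+x)=L\big(1-(p+1)\kappa|x|^p+o(|x|^p)\big)\qquad(x\to0),$$
and $\sup_{|z-z_*|>r}f_0'(z)<L$ for every $r>0$.

Let $\dots<x_0<0<x_1<\dots$ be a Poisson process of unit rate on $\mathbb R$. Attach independent marks $g_i\sim N(0,\Pi)$, and put $\psi(x)=x|x|^p$. Consider the linear program
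$$\max_{\theta\in\mathbb R,\ \zeta\perp a_0}\theta\quad\text{s.t.}\quad i\mapsto\psi(x_i)-\theta x_i+\zeta^\top g_i\ \text{ is nondecreasing}. \tag{7}$$

**Theorem 2 (Limit Law).** Fix $d$ and $a_0$, and let $f_0$ satisfy Definition 5 with $p>1$. Almost surely (7) has a unique solution $(\theta^*,\zeta^*)$, and $\zeta^*\ne0$. As $T\to\infty$,
$$\kappa^{-1}\big(T\varphi(z_*)\big)^{p+1}(\hat a_T-a_0)\ \longrightarrow\ \zeta^*\qquad\text{in distribution}.$$

The rate $T^{-(p+1)}$ given by Theorem 1 is therefore exact for each such system. The limit is rotation invariant in $a_0^\perp$, and the law of its norm depends only on $d$ and $p$. Linear programs driven by Poisson processes also arise as limits in regression with one-sided errors [8], and the proof follows that general pattern.

**Proof:** *The limiting program.* The constraints of (7) read $\theta\le c_i+\zeta^\top\xi_i$, where
$$c_i=\frac{\psi(x_{i+1})-\psi(x_i)}{x_{i+1}-x_i},\qquad \xi_i=\frac{g_{i+1}-g_i}{x_{i+1}-x_i}.$$
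Fix $q\in(1,p)$. By the strong law and the Borel–Cantelli lemma, all large $|i|$ satisfy $c_i\ge c|i|^p$, $x_{i+1}-x_i\ge|i|^{-q}$ and $\|g_i\|\le\log|i|$. Hence only finitely many constraints matter on any bounded set of $(\theta,\zeta)$.

The vectors $g_{2i+1}-g_{2i}$ are independent Gaussians. So the convex hull of finitely many $\xi_i$ contains $0$ in its interior relative to $a_0^\perp$. The feasible points with $\theta\ge0$ thus form a compact set containing the origin, and a maximizer $(\theta^*,\zeta^*)$ exists.

At a maximizer, $0$ is a combination with positive weights of some vectors $\xi_i$ whose constraints are active. Almost surely any $d-1$ of the $\xi_i$ are linearly independent. The combination therefore involves at least $d$ vectors, and they span $a_0^\perp$. Another maximizer $(\theta^*,\zeta')$ would satisfy $(\zeta'-\zeta^*)^\top\xi_i\ge0$ for each of them. This forces equality for each, and so $\zeta'=\zeta^*$.

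If $\zeta^*=0$, two of the $c_i$ coincide. This has probability zero, because a line meets the graph of $\psi$ in at most three points.

Now keep only the points with $|x_i|\le H$. Let $E_H$ be the event that $0$ is interior to the convex hull of the remaining $\xi_i$. On $E_H$ the restricted program has a unique solution, by the same argument. Almost surely, for all large $H$, the event $E_H$ holds and that solution is $(\theta^*,\zeta^*)$.

*Rescaling.* Put $\nu=T\varphi(z_*)$, $\epsilon=\kappa\nu^{-p}$ and $X_t=\nu(z_t-z_*)$. Write
$$a=(1-\epsilon\theta)a_0+\frac\epsilon\nu\zeta,\qquad \psi_T(x)=\frac\nu\epsilon\big(D(z_*+x/\nu)-D(z_*)\big).$$
Then $\psi_T\to\psi$ locally uniformly. Problem (1) becomes the maximization of $\theta-\frac\epsilon2(\theta^2+\nu^{-2}\|\zeta\|^2)$ subject to
$$\psi_T(X_t)-\psi_T(X_s)-\theta(X_t-X_s)+\zeta^\top(w_t-w_s)\ge0\quad\text{whenever }y_t>y_s. \tag{8}$$

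*Samples near $z_*$.* We use the following form of [1, Theorem 2]. Suppose each indicator $I_\alpha$ is independent of the family of indicators outside a neighborhood $B_\alpha$. Then the total variation distance from independent Poisson variables with the same means is at most
$$4\sum_\alpha\Big(\sum_{\alpha'\in B_\alpha}\mathbb EI_\alpha\,\mathbb EI_{\alpha'}+\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\mathbb EI_\alpha I_{\alpha'}\Big).$$
Apply this to the events that $(X_t,w_t)$ falls in each of finitely many disjoint subsets of $[-H,H]\times a_0^\perp$, with neighborhoods $|s-t|<d$. The bound is $O(1/T)$ by Lemma 1. Hence the points $(X_t,w_t)$ with $|X_t|\le H$ converge in law to the marked Poisson process on $[-H,H]$.

Take a Skorokhod representation in which these finitely many points converge almost surely, and impose (8) only on them. Their outputs are distinct for large $T$, since $f_0'>0$ near $z_*$. The origin is feasible, so the solutions have $\theta\ge0$ and remain bounded on $E_H$. Their cluster points are feasible for the restricted limiting program. Conversely, a feasible point of that program becomes feasible for all large $T$ once $\theta$ is decreased by any fixed positive amount. The restricted solutions therefore converge on $E_H$ to the solution of the restricted limiting program.

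*The other samples.* Fix $M$. Consider a pair $z_s<z_t$, let $z$ be whichever of the two is farther from $z_*$, and suppose $|z-z_*|>H/\nu$. Definition 5 gives $D'\ge c\rho(\cdot-z_*)$. By (6),
$$D(z_t)-D(z_s)\ge c\rho(z-z_*)(z_t-z_s).$$
For $H$ and $T$ large, $\epsilon M\le c\rho(z-z_*)/2$. If the pair violates (8) at some point with $|\theta|,\|\zeta\|\le M$, it follows that
$$|z_t-z_s|\le\frac{CM\,\|w_t-w_s\|}{T^{p+1}\rho(z-z_*)}. \tag{9}$$
When $|s-t|\ge d$, the variables $z_s,z_t,w_s,w_t$ are independent. The expected number of such pairs satisfying (9) is at most
$$CMT^{1-p}\int_{|z-z_*|>H/\nu}\frac{\varphi(z)\,dz}{\rho(z-z_*)}\le CM\big(H^{1-p}+T^{1-p}\big).$$
For the $O(T)$ remaining pairs, use Lemma 1 and the bound $\max_t\|w_t\|\le\log T$, which holds with probability tending to one. They contribute $O(T^{-1}\log T)$.

Choose first $M$ and then $H$ large. With limiting probability arbitrarily close to one, the restricted solution is bounded by $M$ and satisfies every omitted constraint. It then solves the full problem. So the rescaled MINLIP solution $(\theta_T,\zeta_T)$ converges in law to $(\theta^*,\zeta^*)$. Normalizing gives $\hat a_T-a_0=(\epsilon/\nu)(\zeta_T+o_P(1))$. ∎

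### 2.6 Optimality among All Estimators

**Definition 6 (The Class $\mathcal F_p$).** A nondecreasing Lipschitz function $f$ belongs to $\mathcal F_p$ if, for some $L>0$,
$$L(1-|z|^p)\le f'(z)\le L\qquad\text{for almost every }z .$$

In this class $\omega([0,h])\le h^p$. For $T\ge Cd\log(ed)\log(d/\delta)$, Theorem 1 gives, for every $f_0\in\mathcal F_p$ and every $a_0$,
$$\|\hat a_T-a_0\|\le C_p\log^p(ed)\log^{p+1}(d/\delta)\,\frac{d^p}{T^{p+1}} \tag{10}$$
with probability at least $1-\delta$.

**Theorem 3 (Minimax Lower Bound).** For each $p>1$ there are $c,C>0$ with the following property. Suppose $T\ge d\ge2$ and $(T/d)^{p-1}\ge C\log T$. For every estimator $\tilde a$ based on the inputs and outputs, there is a system $(f_0,a_0)$ with $f_0\in\mathcal F_p$ such that
$$\mathbb P\Big(\|\tilde a-a_0\|\ge c\,\frac{d^p}{T^{p+1}}\Big)\ge\frac1{10}.$$

So (10) has the optimal powers of both $d$ and $T$, simultaneously for all $p>1$. For fixed $d$ and $\delta$ it is optimal up to a constant. The proof uses Assouad's method of flipping signs [13, Chapter 2]. Since the data contain no noise, a random nonlinearity has to conceal the flips.

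**Proof:** Let $c_0\in(0,1)$ be a small constant depending on $p$, and put
$$\gamma=c_0d^p/T^{p+1},\qquad r=c_0d/T^2,\qquad \sigma=\gamma/\sqrt d .$$
In this proof $z_t,w_t,\Pi$ are defined with the first coordinate vector $e_1$ in place of $a_0$. In particular, the $z_t$ are independent.

*A random system.* Partition $\mathbb R$ into intervals $Q_l$, called tiles, with $2^{-p}\int_{Q_l}\rho=\gamma$. Draw the following independently of each other and of the input:

- variables $\xi_l$ with density $q(\xi)=2\sin^2(\pi\xi)$ on $[0,1]$;
- an offset $F(0)\sim N(0,V)$, where $V$ is a large number depending on $T$;
- a vector $b\sim N(0,\sigma^2\Pi)$.

Set $F'=1-2^{-p}\xi_l\rho$ on $Q_l$, and $y_t=F(z_t+b^\top w_t)$. These are the outputs of the system
$$a_0=\frac{e_1+b}{\|e_1+b\|},\qquad f_0(z)=F(\|e_1+b\|z),$$
and $f_0\in\mathcal F_p$ whenever $\|b\|\le1$.

*Gaps.* Order the times so that $z_{t_1}<\dots<z_{t_T}$. Let $\Omega_i$ be the integral of $2^{-p}\rho$ over the middle half of the gap $[z_{t_i},z_{t_{i+1}}]$. Call the gap *short* if $\Omega_i<4\gamma$ or its length is at most $4r$, and *long* otherwise.

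Put $n_t=\min_{s\ne t}|z_s-z_t|$, $A_t=\rho(z_t)n_t$ and $W_t=1+\|w_t\|^2/d$. By (6), $\Omega_i\ge cA_t$ for both endpoints $t$ of gap $i$. A union bound gives $\mathbb P(A_t\le x\mid z_t)\le\min(1,Tx/\rho(z_t))$. The variable $W_t$ is independent of $z_t$, and each of its moments is bounded uniformly in $d$. Hölder's inequality, conditionally on $z_t$ and with exponent $p_1=(1+p)/2$, yields
$$\mathbb E\big[W_t1\{A_t\le x\}\big]\le C\int\min\big(1,Tx/\rho(z)\big)^{1/p_1}\varphi(z)\,dz\le C(Tx)^{1/p}.$$
Summing over $x=2^k\gamma$ with weights $2^{1-k}$, $k\ge0$, gives
$$\sum_t\mathbb E\big[W_t\min(1,\gamma/A_t)\big]\le CT(T\gamma)^{1/p}=Cc_0^{1/p}d .$$
Also $\sum_t\mathbb P(n_t\le4r)\le4T^2r=4c_0d$.

Let $c_1>0$ be a small absolute constant. If $c_0$ is small enough, Markov's inequality and a Gaussian tail bound show that the following hold together with probability at least $0.99$:

1. At most $d/4$ samples are endpoints of short gaps.
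2. $\sum_{i\text{ long}}(\|w_{t_i}\|^2+\|w_{t_{i+1}}\|^2)\,\gamma/\Omega_i\le c_1d^2$.
3. All inputs in the record have modulus at most $C\sqrt{\log T}$.

Condition on such an input. Call $b$ *small* if $\max_t|b^\top w_t|\le r$. Each $b^\top w_t$ has variance at most $C\gamma^2\log T$, and $r/\gamma=(T/d)^{p-1}$. By the hypothesis on $T$, the vector $b$ is small with probability at least $0.99$.

*Concealing one flip.* Let $o_1,\dots,o_k$ be an orthonormal basis of the vectors in $e_1^\perp$ which are orthogonal to $w_t$ for every endpoint $t$ of a short gap. Property 1 gives $k\ge d-1-d/4\ge d/4$. Put $b_j=o_j^\top b$ and $b^{(j)}=b-2b_jo_j$. The vectors $b$ and $b^{(j)}$ have the same law. Suppose both are small.

Call a tile *free* if it lies in the middle half of a long gap. A long gap $i$ contains $M_i\ge\Omega_i/\gamma-2\ge\Omega_i/(2\gamma)$ free tiles. Every free tile is farther than $r$ from all the $z_t$.

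Condition on the $\xi_l$ of the other tiles. Let $\tilde F$ be the 1-Lipschitz function obtained by setting the free $\xi_l$ and the offset to zero. The increments $Y_i=y_{t_{i+1}}-y_{t_i}$ are then
$$Y_i=\tilde F(z_{t_{i+1}}+b^\top w_{t_{i+1}})-\tilde F(z_{t_i}+b^\top w_{t_i})-\gamma\sum_{l\text{ free in gap }i}\xi_l .$$
Replacing $b$ by $b^{(j)}$ leaves $Y_i$ unchanged for short gaps. For a long gap it shifts $Y_i$ by an amount $\Delta_i$, not depending on the free $\xi_l$, with
$$|\Delta_i|\le2|b_j|\big(|o_j^\top w_{t_i}|+|o_j^\top w_{t_{i+1}}|\big).$$
Translating each free $\xi_l$ of that gap by $-\Delta_i/(\gamma M_i)$ has the same effect.

We have $\int(\sqrt{q(\xi+x)}-\sqrt{q(\xi)})^2d\xi\le\pi^2x^2$. The squared Hellinger distance is subadditive over products and dominates the squared total variation distance. So the two laws of $Y=(Y_i)$ have squared total variation distance at most
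$$\pi^2\sum_{i\text{ long}}\frac{\Delta_i^2}{\gamma^2M_i}\le16\pi^2b_j^2\sum_{i\text{ long}}\frac{(o_j^\top w_{t_i})^2+(o_j^\top w_{t_{i+1}})^2}{\gamma\,\Omega_i}.$$
The right side does not involve the conditioned $\xi_l$, so it remains a bound after averaging over them. By property 2, its average over $j$ and $b$ is at most $64\pi^2c_1$. Choose $c_1$ so that this is at most $10^{-4}$.

For $V$ large, the law of $(y_{t_1},Y)$ under either vector is within total variation $0.01$ of $N(0,V)\otimes\mathrm{law}(Y)$. One of the two vectors fails to be small with probability at most $0.02$. Altogether, the total variation distance between the laws of the entire output record under $b$ and $b^{(j)}$ is at most $0.05$, on average over $j$ and $b$.

*Conclusion.* The event $b_j\,o_j^\top\tilde a\le0$ therefore has probability at least $0.475$, on average over $j$. Also $\mathbb P(|b_j|\le\sigma/4)\le0.2$. So the fraction of indices $j$ with both $b_j\,o_j^\top\tilde a\le0$ and $|b_j|>\sigma/4$ has mean at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$. In that case, if $\|b\|\le1$,
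$$\|\tilde a-a_0\|^2\ge\frac12\cdot\frac k8\cdot\frac{\sigma^2}{16}\ge\frac{\gamma^2}{1024}.$$
Since $\mathbb P(\|b\|>1)\le\gamma^2$, this inequality and $\|b\|\le1$ hold together with probability at least $0.99/7-\gamma^2\ge1/10$. The system was drawn independently of the input, so some fixed system in the class has the stated property. ∎

## 3. IDENTIFICATION WITH PERTURBED DATA

Suppose now that $|y_t-f_0(z_t)|\le\tau/2$ for all $t$. The errors may depend on the input in any way. This covers output errors, and also disturbances of size at most $\tau/(2L)$ entering before the nonlinearity. Replace (1) by
$$\min_a\|a\|^2\quad\text{s.t.}\quad y_t-y_s-\tau\le a^\top(\mathbf u_t-\mathbf u_s)\ \text{ whenever }y_t-y_s>\tau. \tag{11}$$

**Theorem 4 (Stability).** Assume the hypotheses of Theorem 1 and $\tau\le L/T$. With probability at least $1-\delta$, the normalized solution $\hat a_T$ of (11) satisfies
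$$\|\hat a_T-a_0\|\le\frac{C\log(d/\delta)}{T}\,\omega(I)+64\,\frac\tau L .$$

**Proof:** Take $L=1$. If $y_t-y_s>\tau$, then $z_t>z_s$ and $y_t-y_s-\tau\le z_t-z_s$. So $a_0$ is feasible, and again $\lambda\le1$.

Use the same slices as before, now with $\eta=20\beta\omega+2\tau\le3\beta/4$. Pairs from different slices of one cell satisfy $y_t-y_s-\tau\ge z_t-z_s-\eta>0$, so (5) holds. The proof of Theorem 1 then gives $\|b\|\le8\eta$ and $\lambda\ge1-\eta/\beta\ge1/4$. The error is at most $32\eta$. ∎

## 4. Examples

### 4.1 Piecewise Linear Sensors

Let $f_0$ be continuous, nonconstant and nondecreasing, with finitely many linear pieces. Saturations and dead zones are examples. Any interval inside a steepest piece has defect zero. Hence $\hat a_T=a_0$ with probability at least $1-\delta$ as soon as
$$T\ge C(f_0)\,d\log(ed)\log(d/\delta).$$
At least $d-1$ samples are needed even when $f_0$ is known. Not knowing the slopes, the breakpoints or their number thus costs at most a constant $C(f_0)$ and two logarithms.

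### 4.2 Smooth Sensors

Suppose $f_0'$ attains its maximum at $z_*$, and $f_0$ is $C^3$ near $z_*$. Then $\omega([z_*,z_*+h])=O(h^2)$. For $T$ as in Subsection 4.1, with probability at least $1-\delta$,
$$\|\hat a_T-a_0\|\le C(f_0)\log^2(ed)\log^3(d/\delta)\,\frac{d^2}{T^3}.$$
This includes the function $2+\tanh(5z+2)+\frac12\tanh(5z-3)$ used in the experiments of [11].

For $f_0=\tanh$, Definition 5 holds with $z_*=0$, $p=2$ and $\kappa=1/3$. Therefore
$$T^3(\hat a_T-a_0)\longrightarrow\tfrac13(2\pi)^{3/2}\zeta^*\qquad\text{in distribution}.$$

## 5. DISCUSSION

The objective of MINLIP extracts information which the ordering of the outputs does not contain. Once the Lipschitz constant is minimized, the constraints near the steepest point have almost no slack. About $d$ samples there, up to logarithms, then determine the filter to within the departure of $f_0$ from a straight line. This confirms the intuition of [11] that the steepest part matters, and shows that MINLIP uses it nearly optimally.

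Several questions remain. The bounds (10) and Theorem 3 differ by logarithms of $d$. Optimality is proved over $\mathcal F_p$ for $p>1$, and other estimators may do better when $f_0$ is known to be smooth everywhere. Condition (2) has been verified only for Gaussian white inputs, although the argument built on it is deterministic. Finally, the results do not cover discontinuous nonlinearities or noise of fixed size.
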